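Claude

*Autonomous unpublished manuscript*

Letter

# Exact Feasibility Step-Size Thresholds for Constrained Push-Sum With Square-Summable Steps

Dear Editor,

This letter determines how small the feasibility step can be in the constrained push-sum algorithm of Xu et al. [1]. We consider solvable convex problems with a common constraint set, uniformly jointly strongly connected digraphs, and bounded subgradients. The gradient step $\alpha(r)$ and the feasibility step $\beta(r)$ are square summable, and $\sum\alpha(r)=\infty$. In each dimension $p\ge3$, we prove that the agents' projected estimates converge on every such problem, from every initial value, if and only if

$$\sum_{r=0}^{\infty}\frac{\beta(r)}{1+A(r)}=\infty,\qquad A(r)=\sum_{l<r}\alpha(l).\tag{C1}$$

We also find the exact condition for the unprojected states to converge to an optimal solution.

The subgradient-push method [2] solves unconstrained problems over time-varying unbalanced graphs. Constraints have since been handled by dual averaging [3], penalty or feasibility steps [4], [5], and projected push-pull iterations [6]. In [1], each agent evaluates a subgradient at the projection of its state and moves toward that projection by at most $\beta(r)$. Convergence is established there under hypotheses that imply $\sum\alpha^2(r)/\beta(r)<\infty$, a condition of the type introduced for penalty dynamics in [7]. Whether it is needed is not addressed.

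Iterations that move only part of the way to the projection lie between dual averaging and projected gradient descent. This family is studied centrally in [8], with bounds on objective values. Convergence of the dual averaging iterates is proved in [9] through the Fenchel coupling, under a "reciprocity" assumption. We borrow that Lyapunov function but cannot assume reciprocity. Counterexamples to convergence are known for non-Euclidean mirror maps [10], [11] and for nonconvex objectives [12]. They do not cover convex problems with Euclidean projections and a persistent feasibility step.

The main contribution of this letter is a counterexample for every schedule in the above class that violates (C1), even when $\beta$ is only logarithmically smaller than $\alpha$. The solution set can be any compact convex set of dimension between $1$ and $p-2$, and every solution is then a cluster point. A matching convergence theorem shows that both (C1) and this range of dimensions are exact. We also give one explicit smooth problem in $\mathbb R^5$ on which all these schedules fail, each from a suitable infeasible initial value.

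**Preliminaries:** This part fixes the network model and the notation.

*Graph theory:* The $n\ge1$ agents communicate over digraphs $\mathcal G(r)$, $r=0,1,\dots$, with a self-loop at each node. As in [2], $B_{ij}(r)$ is the reciprocal of the out-degree of $j$ if $j$ sends to $i$ at step $r$, and is zero otherwise. Thus $B(r)$ is column stochastic.

*Assumption 1:* For some integer $H$, the union of any $H$ consecutive graphs is strongly connected.

*Notations:* The norm $\|\cdot\|$ is Euclidean, $P$ is the projection onto the constraint set, $t_+=\max\{t,0\}$, and $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. The letter $C$ denotes positive constants that may change from line to line, and $f\asymp f'$ means $f/C\le f'\le Cf$. We omit the argument $r$ when it is clear.

**Main results:** Consider the problem

$$\min_{x\in X}\ g(x)=\operatorname{avg}_i g_i(x),\tag{1}$$

where $X\subseteq\mathbb R^p$ is closed and convex, each $g_i:\mathbb R^p\to\mathbb R$ is convex, and the solution set $X^*$ is nonempty. Let $g^*$ be the optimal value. With the indices of $z_i,x_i,s_i$ shifted by one, the algorithm of [1] is

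$$\begin{aligned}
z_i(r)&=\textstyle\sum_jB_{ij}(r)y_j(r),\qquad w_i(r+1)=\sum_jB_{ij}(r)w_j(r),\\
x_i(r)&=z_i(r)/w_i(r+1),\qquad s_i(r)=Px_i(r),\\
y_i(r+1)&=z_i(r)-\lambda_i(r)\ell_i(r)-\alpha(r)q_i(r).
\end{aligned}\tag{2}$$

Here $w_i(0)=1$, the values $y_i(0)$ are arbitrary, and

$$\ell_i=x_i-s_i,\qquad \lambda_i=\frac{\beta}{\max\{1,\|\ell_i\|\}},\qquad q_i\in\partial g_i(s_i).$$

*Assumption 2:* There is $D>0$ such that $\|q_i(r)\|\le D$ for all $i$ and $r$.

*Assumption 3:* The step-sizes are positive, $\sum\alpha(r)=\infty$, and $\sum(\alpha^2(r)+\beta^2(r))<\infty$. They need not be monotone.

Put $\bar y=\operatorname{avg}_iy_i$, $\bar s=P\bar y$ and $\delta=\max_i\|x_i-\bar y\|$. Column stochasticity gives

$$\bar y(r+1)=\bar y(r)-\operatorname{avg}_i(\lambda_i\ell_i+\alpha q_i).$$

For any $y^\circ\in\mathbb R^p$, the perturbed push-sum estimate [2, Lemma 1], applied to $y_i-w_iy^\circ$, gives

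$$\delta(r)\le C_0\Big(\rho^r\max_j\|y_j(0)-y^\circ\|+\sum_{l<r}\rho^{r-1-l}\big(\beta(l)+D\alpha(l)\big)\Big).\tag{3}$$

The constants $C_0$ and $\rho\in(0,1)$ depend only on the graphs and on $p$. Young's convolution inequality yields $\sum\delta^2(r)<\infty$. Our proofs also apply to any other column stochastic weights for which (3) holds.

The function $\Phi(x)=\max_{s\in X}(\langle x,s\rangle-\frac12\|s\|^2)$ is convex, and its gradient is the nonexpansive map $P$. For $\xi\in X$, the Fenchel coupling [9] is

$$V(x,\xi)=\Phi(x)-\langle x,\xi\rangle+\tfrac12\|\xi\|^2=\tfrac12\|Px-\xi\|^2+N(x,\xi),\tag{4}$$

where $N(x,\xi)=\langle x-Px,Px-\xi\rangle\ge0$.

*Lemma 1:* Under Assumptions 1–3, for every $\xi\in X$,

$$V(\bar y(r+1),\xi)=V(\bar y(r),\xi)-\operatorname{avg}_i\big[\lambda_iN(x_i,\xi)+\alpha\langle q_i,s_i-\xi\rangle\big]+E(r),\tag{5}$$

where $|E|\le(\beta+D\alpha)\delta+\frac12(\beta+D\alpha)^2$. In particular, $\sum|E(r)|<\infty$.

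*Proof 1:* Let $\Delta=\bar y(r+1)-\bar y(r)$, so that $\|\Delta\|\le\beta+D\alpha$. The increment of $V$ differs from $\langle\bar s-\xi,\Delta\rangle$ by at most $\frac12\|\Delta\|^2$. Expand $\Delta$ over the agents, and in the $i$th term replace $\bar s$ by $s_i$, using $\|s_i-\bar s\|\le\delta$. ■

The condition that will govern the unprojected states is

$$\lim_{r\to\infty}\ \sup_{r'\ge r}\ \sum_{r\le l<r'}\big(\alpha(l)-\varepsilon\beta(l)\big)=0\quad\text{for every }\varepsilon>0.\tag{C2}$$

It holds if $\alpha=o(\beta)$. It also holds under the hypotheses of [1], because $\alpha-\varepsilon\beta\le\alpha^2/(4\varepsilon\beta)$.

*Theorem 1:* Fix graphs and step-sizes satisfying Assumptions 1 and 3, and consider runs of (2) satisfying Assumption 2.

1. In every run, $g(s_i(r))\to g^*$ and $\operatorname{dist}(s_i(r),X^*)\to0$.
2. If (C1) holds, or if $\dim X^*\in\{0,p-1,p\}$, then all $s_i(r)$ converge to a common point of $X^*$.
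3. The states $x_i(r)$ converge to a common point of $X^*$ in every run, on every problem (1), if and only if (C2) holds.

*Proof 2:* *Part 1.* Fix $\xi\in X^*$. By optimality there are $q_i^*\in\partial g_i(\xi)$ with $\langle\sum_iq_i^*,s-\xi\rangle\ge0$ for all $s\in X$. Monotonicity of subgradients gives

$$\operatorname{avg}_i\langle q_i,s_i-\xi\rangle\ge\operatorname{avg}_i\langle q_i^*,s_i-\xi\rangle\ge-C\delta.$$

Since $\sum\alpha\delta<\infty$, identity (5) shows that

$$V(\bar y(r),\xi)\text{ converges},\qquad\sum_r\lambda_iN(x_i,\xi)<\infty\quad\text{for all }i.\tag{6}$$

By (4), $\bar s$ is bounded. The $g_i$ are Lipschitz on bounded sets, so $\operatorname{avg}_i\langle q_i,s_i-\xi\rangle\ge f-C\delta$, where $f=g(\bar s)-g^*\ge0$. Hence (5) also gives $\sum\alpha f<\infty$.

The map $F(x)=(x-Px)/\max\{1,\|x-Px\|\}$ is nonexpansive, since it is $I-P$ followed by projection onto the unit ball. Thus $\bar y(r+1)$ lies within $D\alpha+\beta\delta$ of $\bar y-\beta F(\bar y)$. Once $\beta\le1$, the latter point lies between $\bar y$ and $\bar s$, so its projection is $\bar s$. With $d=\operatorname{dist}(\bar y,X)$, we obtain for large $r$

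$$\begin{aligned}\|\bar s(r+1)-\bar s(r)\|&\le D\alpha+\beta\delta,\\ d(r+1)&\le d(r)-\beta\min\{1,d(r)\}+D\alpha+\beta\delta.\end{aligned}\tag{7}$$

Therefore $|f^2(r+1)-f^2(r)|\le Cf\cdot(\alpha+\beta\delta)+C(\alpha+\beta\delta)^2$, which is summable. So $f$ converges, and its limit is zero because $\sum\alpha=\infty$. Part 1 follows since $\bar s$ is bounded and $\delta\to0$.

*Part 2.* By (4) and (6), it suffices to find $\xi_0\in X^*$ with $V(\bar y,\xi_0)\to0$ along a subsequence.

Suppose (C1) holds. By (7), $\|\ell_1\|\le d+\delta\le C(1+A)$, so $\sum\lambda_1=\infty$. Fix $\xi^\circ$ in the relative interior of $X^*$. By (6), there is a subsequence on which $N(x_1,\xi^\circ)\to0$ and $s_1\to\xi_0\in X^*$. Write $\xi^\circ=t\xi_0+(1-t)\xi_1$ with $\xi_1\in X^*$ and $t\in(0,1)$. Since $N(x_1,\cdot)$ is affine and nonnegative on $X$,

$$N(x_1,\xi_0)\le N(x_1,\xi^\circ)/t\to0.$$

Thus $V(x_1,\xi_0)\to0$, and $V(\bar y,\xi_0)$ differs from it by at most $C\delta$.

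The case $\dim X^*=0$ follows from Part 1, so suppose $\dim X^*\ge p-1$. If $\bar y$ has a bounded subsequence, refine it so that $\bar s\to\xi_0\in X^*$. Then $N(\bar y,\xi_0)\to0$, as required.

Otherwise $\|\bar y\|\to\infty$. Taking differences in (6) shows that $\langle\bar y,\xi-\xi'\rangle$ converges for all $\xi,\xi'\in X^*$. Hence the projection $\hat y$ of $\bar y$ onto the affine hull of $X^*$ is bounded, and that hull must be a hyperplane. Along a subsequence, $\bar y=\hat y+t\nu$ for a fixed unit normal $\nu$, with $t\to+\infty$ and $\bar s\to\xi_0\in X^*$. Dividing $N(\bar y,\xi)\ge0$ by $t$ gives $\langle\nu,\xi_0-\xi\rangle\ge0$ for every $\xi\in X$. Consequently $N(\bar y,\xi_0)\le\langle\hat y-\bar s,\bar s-\xi_0\rangle\to0$.

*Part 3.* Suppose (C2) holds. Taking $\varepsilon=1$ gives, for large $r$,

$$\sum_{r\le l<r'}\frac{\beta(l)}{1+A(l)}\ge\frac{A(r')-A(r)-1}{1+A(r')}.$$

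The right side tends to $1$ as $r'\to\infty$, so (C1) holds. It remains to show that $d\to0$.

Fix $\varepsilon\in(0,1)$. On an interval of steps where $d\ge\varepsilon$, (7) and (C2) bound the increase of $d$ by $o(1)-\frac\varepsilon2\sum\beta$. Here the sum runs over the interval, and $o(1)$ vanishes as its left end tends to infinity. Since $\beta$ is not summable, $d<\varepsilon$ infinitely often. The same bound, together with $|d(r+1)-d(r)|\to0$, then gives $\limsup d\le\varepsilon$.

Conversely, take $X=\{0\}$ and $g_i(x)=-x^1$, where $x^1$ is the first coordinate. If all $x_i\to0$, then $\bar y\to0$, and eventually $\bar y^1(l+1)-\bar y^1(l)\ge\alpha(l)-\varepsilon\beta(l)$. Summation gives (C2). ■

We now turn to the necessity of (C1). The plan is to drive $\bar y$ to infinity almost along a level set of $\Phi$. It must move fast enough that the normalization makes the gains $\lambda_i$ summable. The next lemma serves both constructions.

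We use problems with a block of coordinates $u$ and a further coordinate $b$, such that:

- $X$ is compact and lies in the ball of radius $R\ge1$ about $0$, and $0\in X^*$;
- all agents have the same objective $g$;
- every subgradient of $g$ has norm at most $2$, zero $u$-block, and $b$-entry in $[0,1]$.

All agents start at one point $y^\circ$. By (3) and Lemma 1, there is $K\ge1$ with

$$\alpha(r)\le K,\qquad\delta(r)+R\le K,\qquad\textstyle\sum_r|E(r)|\le K.$$

This $K$ depends only on the graphs, the step-sizes, $p$ and $R$, so it can be fixed before $X$, $g$ and $y^\circ$ are chosen. Put $L=100K^2$. We require that $y^\circ$ have zero $u$-block and $b$-entry $-S(0)$, with

$$S(0)\ge4L,\qquad\max_{s\in X}\langle y^\circ,s\rangle=L.\tag{8}$$

Let $M_i$ be the $b$-entry of $q_i$, and let $-t_i$ be the $b$-entry of $\ell_i$. Define

$$\lambda=\max_i\lambda_i,\qquad h=\alpha\operatorname{avg}_iM_i,\qquad S(r+1)=S(r)+h(r).$$

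Call the step $r$ *regular* if

$$\sum_{l<r}\lambda(l)\le\frac1L,\qquad\sum_{l<r}\alpha(l)\operatorname{avg}_i\langle q_i(l),s_i(l)\rangle\le\frac L{100}.\tag{9}$$

All summands are nonnegative, since $\langle q_i,s_i\rangle\ge g(s_i)-g(0)\ge0$. The regular steps therefore form an initial segment containing $0$. If the bounds in (9) hold for the sums over all regular steps, then every step is regular, by induction.

*Lemma 2:* In this setting, at each regular step and for each $i$,

$$|\langle\ell_i^u,u\rangle|\le0.02L\ \text{ for }\|u\|\le R,\qquad\frac S2\le t_i\le2S,\qquad0.9L\le\langle\ell_i,s_i\rangle\le1.1L,$$

where $\ell_i^u$ is the $u$-block of $\ell_i$.

*Proof 3:* We have $\|\ell_i-\bar y\|\le\delta+R\le K$. The $u$-block $\bar u$ of $\bar y$ therefore satisfies

$$\|\bar u(l+1)\|+K\le(1+\lambda(l))(\|\bar u(l)\|+K).$$

Thus $\|\ell_i^u\|\le K\exp(1/L)\le2K$, which proves the first claim.

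Let $-\tau$ be the $b$-entry of $\bar y$. Then $|t_i-\tau|\le K\le S/4$ and $\tau(l+1)=\tau(l)+h(l)-\operatorname{avg}_i\lambda_it_i$. At regular steps we claim that

$$\Big(1-2\sum_{k<l}\lambda(k)\Big)S(l)\le\tau(l)\le S(l).$$

This is true at $l=0$. If it holds at a regular step $l$, then $S/2\le t_i\le2S$ there, and the recursion gives it at $l+1$. This proves the second claim.

Finally, $\langle\ell_i,s_i\rangle=N(x_i,0)=\Phi(x_i)-\frac12\|s_i\|^2$. As $\Phi$ is $R$-Lipschitz, this differs from $\Phi(\bar y)$ by at most $K^2$. By (8), $L-K^2\le\Phi(y^\circ)\le L$. Identity (5) with $\xi=0$ first gives $\Phi(\bar y)\le L+K$, and hence $N(x_i,0)\le1.1L$, at all steps. With (9), it then gives $\Phi(\bar y)\ge L-2K^2-1.1-K$ at regular steps. Thus $\langle\ell_i,s_i\rangle\ge L-6K^2\ge0.9L$. ■

*Theorem 2:* Let Assumptions 1 and 3 hold, and suppose (C1) fails. Let $Q\subset\mathbb R^p$ be compact and convex, with $1\le\dim Q\le p-2$. There exist a compact convex set $X$, a convex Lipschitz objective $g_1=\dots=g_n=g$ with $X^*=Q$, and a common initial value with the following property. For every choice of subgradients in (2) and every agent $i$, the set of cluster points of $s_i(r)$ is all of $Q$.

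*Proof 4:* *Step 1: Construction.* Algorithm (2) commutes with rigid motions. We may therefore use coordinates $(u,a,b)\in\mathbb R^{p-2}\times\mathbb R\times\mathbb R$ with $0\in Q\subset\{a=b=0\}$. Choose $(u_j,0,0)\in Q$, $j\ge1$, having every point of $Q$ as a cluster point. Put $R=1+\max_{x\in Q}\|x\|$, which fixes $K$ and $L$.

Let $k_j=2^{j+12}$. Below we choose numbers $T_1\ge2L$ and $T_{j+1}\ge4k_jT_j$. Set

$$\theta_j=\frac{2^jL}{T_j},\qquad v_j=(u_j,\,2^{-j},\,2^{-j}\theta_j),\qquad X=\operatorname{conv}\big(Q\cup\{v_j:j\ge1\}\big).$$

Then $\theta_1\le1$ and $\theta_{j+1}\le\theta_j/(2k_j)$. The set $X$ is compact and lies in the ball of radius $R$.

Let block $j$ consist of the slopes $k\theta_j/k_j$, $1\le k\le k_j$. List the slopes of all blocks as $\omega_1>\omega_2>\cdots$. Put $\mu_0=1$, and put $\mu_m=\mu_{m-1}/k_j$ when $\omega_m$ belongs to block $j$. Define

$$g(u,a,b)=\sum_{m\ge1}\mu_m(b-\omega_ma)_+.$$

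Since $\sum_{m\ge1}\mu_m\le1$, the subgradients have the required form. On $X$, the function $g$ vanishes exactly where $b=0$, so $X^*=Q$.

Let $\underline M_j$ be the weight $\mu_m$ of the slope $\theta_{j+1}$. These weights do not depend on the numbers $T_j$. Because (C1) fails and $A(l)\to\infty$, we can choose first $S(0)\ge4L$, and then the $T_j$, so large that

$$\sum_l\frac{\beta(l)}{S(0)+\underline M_1A(l)}\le\frac1{4L},\qquad\sum_{l:\ S(0)+A(l)\ge T_j/4}\frac{\beta(l)}{1+A(l)}\le\frac{2^{-j}\underline M_{j+1}}{4L}.\tag{10}$$

By continuity, some $e^\circ>0$ makes $y^\circ=(0,e^\circ,-S(0))$ satisfy (8).

*Step 2: Location of the projections.* Fix a regular step and an agent. Drop the index $i$, and write $\ell=(\ell^u,e,-t)$. The projection $s$ maximizes $\langle\ell,\cdot\rangle$ over $X$. Call $j$ *active* if $v_j$ is also a maximizer. By Lemma 2, no point of $Q$ is a maximizer, so $s$ is a convex combination of active $v_j$.

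Put $\sigma_j=2^{-j}(e-\theta_jt)$. Lemma 2 gives $\sigma_j\le1.12L$ for all $j$, and $\sigma_j\ge0.88L$ for active $j$. It also gives

$$\frac{LS}{4T_j}\le2\sigma_{j+1}-\sigma_j=2^{-j}(\theta_j-\theta_{j+1})t\le\frac{2LS}{T_j}.$$

The middle quantity is at most $1.36L$ if $j$ is active, and at least $0.64L$ if $j+1$ is active. With $T_0=0$, we conclude that

$$j\text{ active}\quad\Longrightarrow\quad T_{j-1}/4\le S\le6T_j.\tag{11}$$

Write $s=(u,a,b)$ and $\theta=b/a$, noting that $a,b>0$. The entry $M$ is at least the left derivative of $g$ in $b$, so

$$M\ge\sum_{\omega_m<\theta}\mu_m.\tag{12}$$

If $S<T_j/4$, all active indices are at most $j$. Then $\theta\ge\theta_j$, and hence $M\ge\underline M_j$.

*Step 3: Every step is regular.* For regular $l$, let $j$ be the least index with $S(0)+A(l)<T_j/4$. Since $S\le S(0)+A$, all agents have $M_i\ge\underline M_j$ up to step $l$. Hence

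$$S(l)\ge S(0)+\underline M_jA(l)\ge\underline M_j(1+A(l)).$$

Lemma 2 gives $\lambda(l)\le2\beta(l)/S(l)$. Grouping the regular steps by $j$ and using (10), we find

$$\sum_{l\text{ regular}}\lambda(l)\le\frac2{4L}\Big(1+\sum_{j\ge2}2^{-(j-1)}\Big)=\frac1L.$$

For the second bound in (9), let $j$ now be the smallest active index of an agent at a regular step. Then $a\le2^{-j}$ and $\theta\le\theta_j$. Let $\omega_m$ be the largest slope strictly below $\theta$. By construction, $\theta-\omega_m\le\theta_j/k_j$ and $\sum_{m'>m}\mu_{m'}\le2\mu_m/k_j$. Positive homogeneity of $g$ and (12) give

$$\langle q,s\rangle=g(s)\le\frac{3a\theta_j\mu_m}{k_j}\le\frac{3LM}{k_jT_j}.$$

By (11), this $j$ occurs only while $S\le6T_j$. The sum of $h$ over those steps is at most $6T_j+K-S(0)\le6T_j$. Therefore

$$\sum_{l\text{ regular}}\alpha\operatorname{avg}_i\langle q_i,s_i\rangle\le\sum_j\frac{18L}{k_j}=\frac{18L}{4096}<\frac L{100}.$$

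Thus every step is regular.

*Step 4: Cluster points.* If $S$ were bounded, Step 2 would bound all $M_i$ away from zero, contradicting $\sum\alpha=\infty$. So $S\to\infty$, with increments at most $K$. For every large $j$, it therefore visits the interval $(6T_{j-1},T_j/4)$. By (11), only $j$ is active there, so $s_i=v_j$ for all agents. Every point of $Q$ is thus a cluster point, and Theorem 1 excludes all others. ■

In Theorem 2, the problem is nonsmooth and is built from the step-sizes. In dimension five, neither feature is needed. Use coordinates $(u,a_1,a_2,b,c)$ and set

$$X=\operatorname{conv}\big\{(1,a,0,a^2),\ (-1,0,a,a^2):0\le a\le1\big\}\times[0,1].\tag{13}$$

We call the two parabolic arcs arc 1 and arc 2. The objective is

$$g=c+\int_0^1\varphi\big(b-\kappa_1(\omega)a_1-\kappa_2(\omega)a_2\big)\exp(-\omega^{-6})\,d\omega,\tag{14}$$

where

$$\varphi(t)=\int_0^{t_+}\exp(-1/v)\,dv,\qquad\kappa_{1,2}(\omega)=\omega\Big(1\pm\tfrac12\sin\log(1-\log\omega)\Big).$$

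On $(0,1]$ we have $\omega/2\le\kappa_k\le3\omega/2$ and $1/4\le\kappa_k'\le2$. The function $\varphi$ is convex and $C^\infty$, with $0\le\varphi'\le1$ and bounded higher derivatives. Hence $g$ is convex and $C^\infty$, with a Lipschitz gradient of norm at most $2$. The solution set is the segment with endpoints $(\pm1,0,0,0,0)$.

*Theorem 3:* Let Assumptions 1 and 3 hold, and suppose (C1) fails. Give every agent the set (13) and the objective (14). There is a common initial value for which both endpoints of $X^*$ are cluster points of every sequence $s_i(r)$. They are also cluster points of the weighted averages $A(r)^{-1}\sum_{l<r}\alpha(l)s_i(l)$.

*Proof 5:* *Step 1: Initial value.* We use Lemma 2 with $R=2$. Take

$$y^\circ=(0,e^\circ,e^\circ,-S(0),-\zeta),\qquad e^\circ=2\sqrt{LS(0)},$$

with $S(0)$ and $\zeta$ large. This point satisfies (8). The constants $C$, including those in $\asymp$, will depend only on $K$.

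Each step lowers the $c$-entry of $\bar y$ by at least $\alpha-\beta$. Since (C1) fails, Kronecker's lemma gives $\sum_{k<l}\beta(k)=o(1+A(l))$. For large $\zeta$, the $c$-entry of every $x_i(l)$ is therefore at most $-(\zeta+A(l))/2$. So all $s_i$ have $c=0$, and $\lambda\le2\beta/(\zeta+A)$. Increasing $\zeta$ ensures $\sum_l\lambda(l)\le1/L$.

*Step 2: Location of the projections.* Fix a regular step and an agent, and write $\ell=(\ell^u,e_1,e_2,-t,\ell^c)$. Put $\sigma_k=\max_{0\le a\le1}(e_ka-ta^2)$. Call arc $k$ active if, at $c=0$, it contains a maximizer of $\langle\ell,\cdot\rangle$ over $X$. Lemma 2 gives $\sigma_k\le1.12L$ for both arcs, and $\sigma_k\ge0.88L$ for an active arc.

Since $t\ge2L>\sigma_k$, we have $e_k<2t$. Thus

$$\sigma_k=(e_k)_+^2/(4t),\tag{15}$$

and the maximum is attained only at $a=\sqrt{\sigma_k/t}$. The projection $s=(u,a_1,a_2,b,0)$ is a convex combination of these maximizers on the active arcs. Hence $a_1+a_2\asymp S^{-1/2}$ and $b\asymp S^{-1}$.

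*Step 3: Every step is regular.* Let $\psi(\omega)=b-\kappa_1(\omega)a_1-\kappa_2(\omega)a_2$. For large $S(0)$, this decreasing function has a root $\theta\in(0,1)$, and $\theta\asymp S^{-1/2}$. The $b$-entry of the gradient is

$$M=\int_0^\theta\exp\big(-1/\psi(\omega)-\omega^{-6}\big)\,d\omega.$$

On $[\theta-\theta^2/2,\ \theta-\theta^2/4]$ we have $\psi\ge\theta^3/C$. Therefore

$$\frac{\theta^2}4\exp\big(-C\theta^{-3}-(\theta-\theta^2/2)^{-6}\big)\le M\le\exp(-\theta^{-6}),\quad\text{so}\quad\log\frac1M\asymp S^3.\tag{16}$$

Divide the integrand by $M$ to obtain a probability density on $(0,\theta)$. The mean value theorem gives $(\theta-\theta^2)^{-6}-(\theta-\theta^2/2)^{-6}\ge3\theta^{-5}$. So the interval $(0,\theta-\theta^2]$ has probability at most

$$4\theta^{-2}\exp(C\theta^{-3}-3\theta^{-5})\le\theta$$

when $S(0)$ is large. The mean of $\theta-\omega$ is then at most $2\theta^2$, and the mean $\bar\kappa_k$ of $\kappa_k$ satisfies

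$$0\le\kappa_k(\theta)-\bar\kappa_k\le4\theta^2.\tag{17}$$

The gradient is $q=(0,-M\bar\kappa_1,-M\bar\kappa_2,M,1)$. Using $\psi(\theta)=0$, we get

$$\langle q,s\rangle=M\sum_k(\kappa_k(\theta)-\bar\kappa_k)a_k\le CMS^{-3/2}.$$

Since $S(l+1)\le2S(l)$, comparison with an integral gives

$$\sum_{l\text{ regular}}\alpha\operatorname{avg}_i\langle q_i,s_i\rangle\le C\sum_lh(l)S(l)^{-3/2}\le CS(0)^{-1/2}.$$

This is below $L/100$ for large $S(0)$, so every step is regular. By (16) and $\sum\alpha=\infty$, we have $S\to\infty$. In particular, all entries of $s_i$ other than $u$ tend to zero.

*Step 4: Oscillation.* Let $\bar e_k$ be the $a_k$-entry of $\bar y$. It is within $K$ of each agent's $e_k$. By (15), $e_k\le C\sqrt S$. Gradient steps increase $\bar e_k$, and feasibility steps lower it by at most $C\lambda\sqrt S$. Since $S$ is nondecreasing and $\sum\lambda\le1$, it follows that $|e_k|\le C\sqrt S$ at all steps.

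Define $U_j$ by $\log\log\sqrt{U_j}=j\pi+1$. While $U_j\le S\le U_j^3$, the angle $\log(1-\log\theta)$ is within $o(1)$ of the interval $j\pi+[1,1+\log3]$, as $j\to\infty$. The sine exceeds $0.84$ on $[1,1+\log3]$. For large even $j$, we thus have $\kappa_1(\theta)\ge1.4\theta$ and $\kappa_2(\theta)\le0.6\theta$. By (17), $\bar\kappa_1\ge2\bar\kappa_2$ for every agent.

During this period, gradient steps do not decrease $\bar e_1-2\bar e_2$. Let $r_0$ be the first step with $S\ge U_j$. Whenever $U_j^2\le S(r)\le U_j^3$,

$$\bar e_1(r)-2\bar e_2(r)\ge-C\sqrt{U_j}-C\sqrt{S(r)}\sum_{l\ge r_0}\lambda(l)=-o\big(\sqrt{S(r)}\big).$$

Suppose arc 2 were active for some agent at such a step. Then $e_2\ge\sqrt S/C$ by (15), so $e_1\ge1.5e_2$ for large $j$. This gives $\sigma_1\ge2.25\cdot0.88L>1.12L$, a contradiction. Hence every $s_i$ has $u=1$ while $U_j^2\le S\le U_j^3$. For large odd $j$ the arcs exchange roles, and $u=-1$.

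Finally, let $r_1$ and $r_2$ be the first steps with $S\ge U_j^2$ and $S>U_j^3$, respectively. By (16) and the definition of $h$,

$$A(r_1)\le(U_j^2+K)\exp(CU_j^6),\qquad A(r_2)\ge(U_j^3/2-K)\exp(U_j^9/C).$$

Thus $A(r_1)/A(r_2)\to0$, and the weighted average at step $r_2$ has $u=(-1)^j+o(1)$. ■

*Remark 1:* The denominator in (C1) comes from the normalization in $\lambda_i$. To see this, take $n=1$ and replace $\lambda_1$ by $\beta$. Once $\beta\le1$, the feasibility step preserves the projection and lowers $V$ by exactly $\beta N$. Then (5) holds with $|E|\le D^2\alpha^2/2$, and Proof 2 gives convergence of $s_1$ whenever $\sum\beta=\infty$. With the normalization, this condition is insufficient even for one agent.

*Remark 2:* The reciprocity assumption of [9] asks that $Px\to\xi$ imply $V(x,\xi)\to0$. It fails in both constructions, where Lemma 2 gives $N(x_i,\xi)\ge0.88L$ for every $\xi\in X^*$. The resulting oscillation is very slow, and it concerns the decision vector only. The values $g(s_i)$ converge to $g^*$ by Theorem 1.

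**Illustrative example:** Take $p\ge3$, $\alpha(r)=(r+1)^{-3/4}$ and $\beta(r)=\alpha(r)/\log^k(r+2)$. The hypotheses of [1] allow no feasibility step at all for this $\alpha$. Indeed, $\sum\alpha^{4/3}=\infty$, while Hölder's inequality gives

$$\sum\alpha^{4/3}\le\Big(\sum\alpha^2/\beta\Big)^{2/3}\Big(\sum\beta^2\Big)^{1/3}.$$

Here $\beta/(1+A)\asymp1/(r\log^kr)$ for large $r$. So (C1) holds exactly when $k\le1$, and (C2) holds exactly when $k<0$. Under Assumptions 1 and 2, the theorems give the following classification.

| Exponent | $g(s_i)\to g^*$ | $s_i$ converges to a solution | $x_i$ converges to a solution |
|---|---|---|---|
| $k<0$ | always | always | always |
| $0\le k\le1$ | always | always | can fail |
| $k>1$ | always | can fail | can fail |

In the last row, both step-sizes are decreasing and nonsummable.

**Conclusion:** Under Assumptions 1–3, the convergence theorem of [1] extends exactly to the schedules satisfying (C2). If the agents report their projections, it extends exactly to those satisfying (C1) when $p\ge3$, and to all schedules when $p\le2$. When (C1) fails, the projections can accumulate at every optimal solution, and one fixed smooth problem in $\mathbb R^5$ already rules out a convergence guarantee. Step-sizes that are not square summable and nonidentical constraint sets are not covered here.
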